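\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\sloppy

\begin{center}
{\Large\textbf{A pathwise Kimeldorf--Wahba correspondence\\ for constrained interpolation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

\noindent\textbf{Abstract}\\
Conditioning a Gaussian process on $n$ exact observations amounts to adding a spline with $n$ knots to each of its paths. Under linear inequality constraints (bounds, monotonicity, convexity), the correspondence between Bayesian inference and splines is known for the posterior mode. We extend it to the whole posterior distribution. An exact path of the constrained posterior can be realized as a prior path plus a spline with few additional random knots, even if the constraints are imposed on a continuum. The mean number of these knots is at most four times the number of degrees of freedom removed by the constraints, which we bound by means of the optimal constrained interpolant. For $m$ arbitrary linear inequalities holding with probability $e^{-L}$, $0<L\le m$, we prove that $O(L\log(2m/L))$ degrees of freedom are removed, which is sharp. We deduce that $O(L\sqrt{\log(2m/L)})$ knots suffice, whereas $L/2$ may be needed. All constants are universal.

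\bigskip
\noindent\textbf{Keywords: inequality constraints; Gaussian process; spline; Matheron's rule; degrees of freedom; Gaussian measure of polyhedra; coupling}

\bigskip
\noindent\textbf{AMS Classification:} 60G15, 41A15, 52A40, 62F15

\section{Introduction}

An unknown function on a set $X$ takes the values $y_1,\ldots,y_n$ at points $x^{(1)},\ldots,x^{(n)}$. Let $I$ be the set of functions that interpolate these data. As a prior, take a centered Gaussian process (GP) $Y$ with covariance $K$ and reproducing kernel Hilbert space (RKHS) $H$, and assume that $\mathbb K=(K(x^{(i)},x^{(j)}))_{i,j}$ is invertible. By the Kimeldorf--Wahba correspondence \cite{KW,Wahba}, the posterior mean $\hat y$ is the element of $H\cap I$ of least norm. It is a spline with knots $x^{(i)}$, that is, a linear combination of the functions $K(\cdot,x^{(i)})$.

The same splines describe the entire posterior. By Matheron's rule (see \cite{Wilson}), the process
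\begin{equation}\label{matheron}
Y+\sum_{i=1}^n\alpha_iK(\cdot,x^{(i)}),\qquad \alpha=\mathbb K^{-1}\big(y_i-Y(x^{(i)})\big)_{i\le n},
\end{equation}
has the law of $Y$ given $Y\in I$. Each equality thus costs one knot.

Suppose in addition that the function belongs to a set
\begin{equation}\label{defC}
C=\{f:\ \ell_t(f)\le b_t\ \text{ for all } t\in T\},
\end{equation}
where the $\ell_t$ are linear. Bounds, monotonicity and convexity correspond to the functionals $\pm f(x)$, $-f'(x)$ and $-f''(x)$. We write $k_t\in H$ for the representer of $\ell_t$, so that $k_t(x)=\ell_t(K(\cdot,x))$. Bay, Grammont and Maatouk \cite{BGM} proved that the modes of discretized versions of the posterior $\{Y\mid Y\in C\cap I\}$ converge to the solution $h_{opt}$ of
\begin{equation}\tag{$P$}
\min_{h\in H\cap C\cap I}\|h\|_H^2
\end{equation}
(see \cite{BG} for noisy data). The posterior itself is not Gaussian, and it is usually handled through finite-dimensional approximations \cite{MB,LBDR,Jensen}. One can also make an unconstrained path feasible by projection or optimization \cite{LD,ZEJ}, but this produces a different law.

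Our purpose is to find the analogue of \eqref{matheron}. We construct a prior path $Y$ and a path $Y^C$ with exactly the law $\{Y\mid Y\in C\cap I\}$ such that
\begin{equation}\label{rep}
Y^C=Y+\sum_{i=1}^n\alpha_iK(\cdot,x^{(i)})+\sum_{j=1}^{\kappa}c_j\,k_{t_j},
\end{equation}
where the number $\kappa$, the knots $t_j\in T$ and the coefficients are random. For a continuum of constraints we obtain
\begin{equation}\label{intro1}
\EE\kappa\le 8\log\frac1q,\qquad q=\PP(2Y-h_{opt}\in C\mid Y\in I).
\end{equation}
Here $q$ is the probability of the set $C$ shrunk by one half towards $h_{opt}$. For $m$ constraints of probability $p=\PP(Y\in C\mid Y\in I)=e^{-L}$, with $0<L\le m$, we obtain
\begin{equation}\label{intro2}
\EE\kappa\le 748\,L\sqrt{\log(2m/L)}.
\end{equation}
No assumption is made in \eqref{intro2} on the kernel, the dimension or the conditioning of the system. The cost of a system of inequalities is therefore controlled by the information $\log(1/p)$ that it carries, and the bound hardly depends on the number of inequalities.

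Several known couplings are related to \eqref{rep}. Talagrand's inequality \cite{Tal} gives a correction of small RKHS norm, with no control of its knots. For $m$ independent coordinates and an arbitrary event, Marton's inequality \cite{Marton} changes at most $\sqrt{mL/2}$ coordinates on average. The mere finiteness of $\kappa$ can be deduced from Thorisson's coupling theorem \cite{Thor}, which gives no bound. The closest construction is the reflected Hamiltonian dynamics of Pakman and Paninski \cite{PP}. After a quarter period, its position is the initial Gaussian velocity plus one normal vector per bounce. Counting the bounces leads to the ratio of the Gaussian perimeter of $C$ to its measure, which can be of order $1/p$.

The main step towards \eqref{intro2} is a sharp inequality for Gaussian measures of polyhedra (Theorem~\ref{thm:df}). The best earlier estimate that we know, due to De, Nadimpalli and Servedio \cite{DNS} and based on Nazarov's perimeter bound, has a factor $1/p$ where ours has $\log(1/p)$.

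Section~\ref{sec:fin} treats Gaussian vectors and introduces the degrees of freedom of a constraint. Section~\ref{sec:main} contains the three theorems, followed by the lemmas used in their proofs. Section~\ref{sec:ill} tests the bounds on two examples.

\section{The finite-dimensional case}\label{sec:fin}

Throughout this section, $Z$ has the standard Gaussian law $\gamma$ on $\R^d$, and
\begin{equation}\label{poly}
C=\{z\in\R^d:\ \ip{a_i}{z}\le b_i,\ i=1,\ldots,m\},\qquad a_i\ne0,\qquad p=\gamma(C)=e^{-L}>0 .
\end{equation}
Let $\bar z$ and $\Sigma$ be the mean and the covariance of $\mu=\gamma(\cdot\mid C)$, and let $s_i=b_i-\ip{a_i}{\bar z}>0$ be the slacks at the mean. We call
\[
\df(C):=\tr(\Id-\Sigma)
\]
the number of \emph{degrees of freedom} removed by $C$. Conditioning on $r$ independent linear equalities would give the value $r$. This number is unchanged if $\R^d$ is replaced by a subspace that contains the $a_i$.

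Attach each facet of $C$ to one index $i$ whose hyperplane contains it. Let $\sigma_i$ be the surface measure of this facet, weighted by the Gaussian density and divided by $p|a_i|$. Put $\sigma_i=0$ for the remaining indices, and let $\lambda_i\ge0$ be the total mass of $\sigma_i$. For a smooth vector field $v$ with bounded derivative, the divergence theorem reads
\begin{equation}\label{div}
\int\big(\operatorname{div}v(z)-\ip{z}{v(z)}\big)\,d\mu(z)=\sum_{i=1}^m\int\ip{a_i}{v}\,d\sigma_i .
\end{equation}

\begin{prop}\label{prop:basic}
We have
\begin{gather}
0\preceq\Sigma\preceq\Id,\qquad |\bar z|^2\le 2L,\qquad \ip{\Sigma a_i}{a_i}\le s_i^2,\label{basic}\\
\bar z=-\sum_i\lambda_ia_i,\qquad \sum_i\lambda_is_i=\df(C).\label{kkt}
\end{gather}
Moreover, for every $h\in C$,
\begin{equation}\label{shrink}
\ip{\bar z}{\bar z-h}\le\df(C)\le-2\log\PP(2Z-h\in C)-\ip{\bar z}{h}.
\end{equation}
\end{prop}

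\begin{proof}
The bound $\Sigma\preceq\Id$ is the Brascamp--Lieb inequality \cite{BL}. By Jensen's inequality,
\[
|\bar z|^2\le\log\int e^{\ip{\bar z}{z}}d\mu(z)\le L+|\bar z|^2/2 .
\]
Under $\mu$, the variable $\zeta=b_i-\ip{a_i}{z}$ is nonnegative and log-concave, so that $\mu(\zeta>r+r')\le\mu(\zeta>r)\,\mu(\zeta>r')$ for $r,r'\ge0$. Integration in $r$ and $r'$ gives $\frac12\int\zeta^2d\mu\le s_i^2$. This proves \eqref{basic}.

Constant fields in \eqref{div} give the first identity in \eqref{kkt}. The field $v(z)=z-h$ gives
\begin{equation}\label{radial}
\sum_i\lambda_i\big(b_i-\ip{a_i}{h}\big)=d-\int\ip{z}{z-h}\,d\mu(z)=\df(C)-\ip{\bar z}{\bar z-h}.
\end{equation}
For $h=\bar z$ this is the second identity in \eqref{kkt}. For $h\in C$ the left side is nonnegative, which is the first inequality in \eqref{shrink}.

Finally, $\psi(r)=\log\gamma(h+r(C-h))$ is concave on $(0,\infty)$, because $C$ is convex and $\gamma$ is log-concave. A change of variables shows that $\psi'(1)$ is the quantity \eqref{radial}. Hence
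\[
\df(C)-|\bar z|^2+\ip{\bar z}{h}\le2\big(\psi(1)-\psi(1/2)\big)=-2L-2\log\PP(2Z-h\in C),
\]
and we conclude with $|\bar z|^2\le2L$.
\end{proof}

The mode of $\mu$ also has an expansion of the form \eqref{kkt}, with Lagrange multipliers as coefficients, and its sum of multipliers times slacks is zero. For the mean, this sum is $\df(C)$. The next proposition shows that the $\lambda_i$ also control the cost of transforming $\gamma$ into $\mu$ by moves along the $a_i$. It adapts the semigroup proof of the Gaussian isoperimetric inequality (see \cite{Ledoux}).

\begin{prop}\label{prop:test}
Write $a_i=a_i'+a_i''$ for each $i$, and let $\eta\ge0$. Let $\phi$ be a bounded Borel function such that, for all $z\in\R^d$, $r\in\R$ and $i$,
\[
|\phi(z+ra_i')-\phi(z)|\le1+\eta|r|,\qquad |\phi(z+ra_i'')-\phi(z)|\le\eta|r| .
\]
Then
\[
\Big|\int\phi\,d\mu-\int\phi\,d\gamma\Big|\le\sum_i\lambda_i\Big(\sqrt{\pi/8}\;|a_i'|+2\eta\Big).
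\]
\end{prop}

\begin{proof}
For $0<\theta<\pi/2$, put $\phi_\theta(z)=\EE\phi(z\cos\theta+Z\sin\theta)$. This is the Ornstein--Uhlenbeck semigroup at time $-\log\cos\theta$. The function $\phi_\theta$ is smooth with bounded derivatives, and
\begin{align*}
\partial_\theta\phi_\theta&=\tan\theta\,\big(\operatorname{div}\nabla\phi_\theta-\ip{z}{\nabla\phi_\theta}\big),\\
\nabla\phi_\theta(z)&=\cot\theta\;\EE\big[\phi(z\cos\theta+Z\sin\theta)Z\big].
\end{align*}
Formula \eqref{div} with $v=\nabla\phi_\theta$ yields
\begin{equation}\label{deriv}
\frac{d}{d\theta}\int\phi_\theta\,d\mu=\sum_i\int\EE\big[\phi(z\cos\theta+Z\sin\theta)\ip{a_i}{Z}\big]\,d\sigma_i(z).
\end{equation}
Let $a\neq0$ satisfy $|\phi(z+ra)-\phi(z)|\le\omega+\eta|r|$ for all $z$ and $r$. The reflection $Z\mapsto Z-2\ip{a}{Z}a/|a|^2$ preserves $\gamma$ and changes the sign of $\ip aZ$. Therefore
\begin{align*}
\big|\EE\big[\phi(z\cos\theta+Z\sin\theta)\ip{a}{Z}\big]\big|
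&\le\frac12\,\EE\Big[\Big(\omega+2\eta\sin\theta\,\frac{|\ip aZ|}{|a|^2}\Big)|\ip aZ|\Big]\\
&=\frac{\omega|a|}{\sqrt{2\pi}}+\eta\sin\theta .
\end{align*}
Apply this to $a_i'$ with $\omega=1$ and to $a_i''$ with $\omega=0$, and integrate \eqref{deriv} over $(0,\pi/2)$. In $L^1(\gamma)$, hence in $L^1(\mu)$, the function $\phi_\theta$ tends to $\phi$ as $\theta\to0$ and to $\int\phi\,d\gamma$ as $\theta\to\pi/2$. The result follows.
\end{proof}

\section{The main results}\label{sec:main}

Let $E$ be a separable Banach space of functions on $X$ with continuous point evaluations, for instance $\mathcal C^k$ of a cube. The prior $Y$ is a centered Gaussian random element of $E$. Its RKHS $H$ is continuously embedded in $E$ and lies in the support of its law; we refer to \cite{Bog} for such standard facts.

In \eqref{defC}, $T$ is a compact metric space, and the maps $t\mapsto b_t$ and $(t,f)\mapsto\ell_t(f)$ are continuous on $T$ and $T\times E$. Then $t\mapsto k_t$ is continuous into $H$, because $\|k_t-k_{t'}\|_H^2=\EE(\ell_t(Y)-\ell_{t'}(Y))^2$ and almost sure convergence of Gaussian variables implies convergence in $L^2$. We assume that the constraints are strictly feasible:
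\begin{equation}\tag{H}\label{H}
\text{there is } g\in H\cap I \text{ such that } \ell_t(g)<b_t \text{ for all } t\in T .
\end{equation}
Then $C$ contains a neighborhood of $g$ in $E$, so the probabilities $p$ and $q$ of the introduction are positive.

For $u\in E$, let $\kappa(u)\in\{0,1,\ldots,\infty\}$ be the least number of functions $k_t$ whose span, together with the $K(\cdot,x^{(i)})$, contains $u$. This function is Borel, since its sublevel sets are $\sigma$-compact. A \emph{coupling} is a pair $(Y,Y^C)$ with the prior and the constrained posterior as marginal laws. We set
\[
\kappa^*(C):=\inf\big\{\EE\kappa(Y^C-Y):\ (Y,Y^C)\text{ a coupling}\big\}.
\]

The data can be eliminated. Let $\Pi f$ be the combination of the $K(\cdot,x^{(i)})$ that agrees with $f$ at the $x^{(i)}$. The process $Y-\Pi Y$ is independent of $\Pi Y$, and its representers are $k_t-\Pi k_t$. Consider it with no data and with the constraint set $C-\hat y$. This reduced problem satisfies \eqref{H}, has the same $p$ and $q$, and has the optimal function $h_{opt}-\hat y$. From a coupling for it, we get a coupling for the original problem by adding an independent copy of $\Pi Y$ to the first component and $\hat y$ to the second. Conversely, we apply $\Id-\Pi$ to both components. Neither operation increases $\kappa$.

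In the constructions and proofs below we therefore take $n=0$ and $\hat y=0$. In particular, $\df(C)$ always refers to the reduced problem. We write $\gamma$ for the law of $Y$ and $\mu=\gamma(\cdot\mid C)$.

\subsection{Approximation of the constraint set}\label{sec:approx}

Choose increasing finite sets $T_N$ whose union is dense in $T$. Let $C_N$ be defined by the constraints indexed by $T_N$, and let $\mu_N=\gamma(\cdot\mid C_N)$. Since $C_N$ decreases to $C$,
\begin{equation}\label{L2}
d\mu_N/d\gamma\longrightarrow d\mu/d\gamma\qquad\text{in }L^2(\gamma).
\end{equation}
Let $V\subset H$ be a finite-dimensional space that contains $k_t$ for $t\in T_N$. Then $Y=Y_V+Y^V$, where $Y_V$ is standard Gaussian in $V$, $Y^V$ is independent of $Y_V$, and $\ell_t(Y)=\ip{k_t}{Y_V}_H$ almost surely for $t\in T_N$. Conditioning on $C_N$ affects only $Y_V$, and Section~\ref{sec:fin} applies in $V$. Constraints with $k_t=0$ hold almost surely, and we discard them. This defines $\df(C_N)$, and we put
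\[
\df(C):=\liminf_{N\to\infty}\df(C_N).
\]
The results hold for every choice of $(T_N)$. For finite $T$ we recover the previous definition.

Let $\xi:H\to L^2(\gamma)$ be the canonical isometry, for which $\xi(k_t)=\ell_t$. Define $\bar y\in H$ and an operator $\Sigma$ on $H$ by
\[
\ip{\bar y}{h}_H=\int\xi(h)\,d\mu,\qquad \ip{\Sigma h}{h'}_H=\operatorname{Cov}_\mu\big(\xi(h),\xi(h')\big).
\]
Thus $\bar y$ is the constrained posterior mean. Put $s_t=b_t-\ell_t(\bar y)$.

\begin{prop}\label{prop:limit}
Under \eqref{H}, the function $t\mapsto s_t$ is continuous and positive, and
\[
0\preceq\Sigma\preceq\Id,\qquad\tr(\Id-\Sigma)\le\df(C),\qquad\ip{\Sigma k_t}{k_t}_H\le s_t^2 .
\]
Moreover,
\begin{equation}\label{dfq}
\|\bar y-h_{opt}\|_H^2\le\df(C)\le2\log(1/q)-\|h_{opt}-\hat y\|_H^2 .
\end{equation}
\end{prop}

\begin{proof}
We have $s_t=\int(b_t-\ell_t)\,d\mu$. The integrand is nonnegative on $C$ and positive on a neighborhood of $g$, so $s_t>0$. In particular $\bar y\in H\cap C$. Continuity is clear.

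Define $\bar y_N$ and $\Sigma_N$ in the same way from $\mu_N$. By \eqref{L2} and the Cauchy--Schwarz inequality, $\bar y_N\to\bar y$ in $H$ and $\Sigma_N\to\Sigma$ in operator norm. The three properties of $\Sigma$ now follow from \eqref{basic}, Fatou's lemma and the density of $\bigcup_NT_N$.

Apply \eqref{shrink} to $C_N$, with $h=h_{opt}$ and a space $V$ that contains $h_{opt}$. Since $C_N\supset C$, we get in the limit
\[
\ip{\bar y}{\bar y-h_{opt}}_H\le\df(C)\le2\log(1/q)-\ip{\bar y}{h_{opt}}_H .
\]
As $h_{opt}$ has least norm in the convex set $H\cap C$, we have $\ip{h_{opt}}{\bar y-h_{opt}}_H\ge0$. Both inequalities in \eqref{dfq} follow.
\end{proof}

\subsection{The pathwise correspondence}

\begin{thm}[\textbf{Correspondence between constrained posterior paths and splines}]\label{thm:main}
Under \eqref{H}, there is a coupling $(Y,Y^C)$ of the form \eqref{rep} such that
\[
\EE\kappa(Y^C-Y)\le4\df(C)\le8\log(1/q)-4\|h_{opt}-\hat y\|_H^2 .
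\]
\end{thm}

\begin{proof}
The second inequality is \eqref{dfq}. For the first, we use at most $2\df(C)$ fixed knots, which handle the directions in which $C$ is thin, and at most $2\df(C)$ random knots on average.

\emph{Fixed knots.} By Proposition~\ref{prop:limit}, Lemma~\ref{lem:pivot} of Section~\ref{sec:lem} applies to $v_t=k_t/s_t$. It gives a set $S\subset T$ such that the $k_t$, $t\in S$, are linearly independent and
\begin{equation}\label{pivot}
|S|\le2\df(C),\qquad\|k_t-P_Sk_t\|_H\le2s_t\quad(t\in T).
\end{equation}
Here $P_S$ is the orthogonal projection onto their span. Let $A<\infty$ be the maximum over $t\in T$ of the $\ell^1$ norm of the coordinates of $P_Sk_t$ in this basis. Let $s_*=\min_ts_t>0$. Choose $\delta>0$ so small that $\eta=\delta(1+A)$ satisfies
\begin{equation}\label{eta}
\sqrt{\pi/2}+2\eta/s_*\le2 .
\end{equation}

\emph{A transport cost.} To a representation
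\[
u=\sum_{t\in S}w_tk_t+\sum_{j=1}^{J}c_jk_{t_j},\qquad J\ge0,\quad t_j\in T,
\]
assign the price $J+\delta(\sum_t|w_t|+\sum_j|c_j|)$. Let $\Gamma(u)\in[0,\infty]$ be the infimum of the prices of all representations of $u\in E$. Then $\Gamma$ is even and subadditive, $\Gamma(0)=0$, and $\kappa\le|S|+\Gamma$.

The set $B_r$ of functions having a representation of price at most $r$ is a finite union of continuous images of compact sets. Hence $\{\Gamma\le r\}=\bigcap_{r'>r}B_{r'}$ is closed, and $\Gamma$ is lower semicontinuous. By the definition of $A$,
\begin{equation}\label{lines}
\Gamma\big(r(k_t-P_Sk_t)\big)\le1+\eta|r|,\qquad\Gamma(rP_Sk_t)\le\eta|r|\qquad(r\in\R,\ t\in T).
\end{equation}

\emph{Random knots.} Let $\phi$ be a bounded Borel function on $E$ with $|\phi(f)-\phi(f')|\le\Gamma(f-f')$. Fix $N$, and let $V$ be spanned by the $k_t$, $t\in T_N\cup S$. By \eqref{lines}, Proposition~\ref{prop:test} applies to the function $z\mapsto\EE\phi(z+Y^V)$ on $V$, with $a_t'=k_t-P_Sk_t$ and $a_t''=P_Sk_t$. Writing $\lambda_{t,N}$ for the multipliers of $C_N$ and using \eqref{pivot} and \eqref{eta}, we obtain
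\[
\int\phi\,d\mu_N-\int\phi\,d\gamma\le\sum_{t\in T_N}\lambda_{t,N}\Big(\sqrt{\pi/2}\;s_t+2\eta\Big)\le2\sum_{t\in T_N}\lambda_{t,N}\,s_t .
\]
The slacks $b_t-\ell_t(\bar y_N)$ converge to $s_t\ge s_*$ uniformly in $t$. By \eqref{kkt}, the last sum is therefore $(1+o(1))\df(C_N)$. Taking the lower limit and using \eqref{L2}, we find
\[
\int\phi\,d\mu-\int\phi\,d\gamma\le2\df(C).
\]
Lemma~\ref{lem:dual} now gives a coupling with $\EE\Gamma(Y^C-Y)\le2\df(C)$. For this coupling, $\EE\kappa(Y^C-Y)\le|S|+2\df(C)\le4\df(C)$.
\end{proof}

\paragraph{Comments}
If no $k_t$ vanishes, \eqref{H} is equivalent to assumption (H1) of \cite{BGM}. Their assumption (H2), that the discretization preserves $C$, is not needed.

The bound can be expressed with the margin $r=\min_t(b_t-\ell_t(g))$. The set $(C+h_{opt})/2$ contains the translate of $\{f:\sup_t|\ell_t(f)|\le r/2\}$ by $(g+h_{opt})/2$. The Cameron--Martin formula and Anderson's inequality then give
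\[
\kappa^*(C)\le4\big(\|g\|_H^2-\|h_{opt}\|_H^2\big)-8\log\PP\Big(\sup_t|\ell_t(Y)|\le r/2\Big).
\]

Without data, the choice $C=\{\|f\|_\infty\le\varepsilon\}$ gives an approximation theorem. Every continuous centered GP on a compact metric space is uniformly within $\varepsilon$ of a combination of functions $K(\cdot,x)$ whose mean number of terms is at most $-8\log\PP(\|Y\|_\infty\le\varepsilon/2)$. For Brownian motion, this is the order found in \cite{CMR} for free-knot splines.

\subsection{Bounds in terms of the probability of the constraints}

Now let $T$ have $m$ elements, and assume only that $p=e^{-L}\in(0,1)$. Let $V$ be the span of the $k_t$. The component $Y_V$ is a linear function of the values $\ell_t(Y)$, and the constraints do not affect $Y^V$. So $\kappa^*(C)$ and $\df(C)$ can be computed in $V$, and we are in the situation \eqref{poly} with vectors $a_i$ that span $\R^d$. (A constraint with $k_t=0$ is replaced by a copy of a nontrivial one.) A polyhedron of positive measure has interior points, so \eqref{H} holds. Since $\df(C)\le m$ and $\kappa^*(C)\le m$, the range of interest is $L\le m$.

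\begin{thm}[\textbf{Degrees of freedom of a polyhedron}]\label{thm:df}
If $0<L\le m$, then
\[
\df(C)\le1156\,L\log(2m/L).
\]
\end{thm}

\begin{proof}
We condition on a slightly perturbed copy of the posterior vector, as in one step of Eldan's stochastic localization \cite{Eldan}. Put
\[
\Delta=d-\int|z|^2d\mu(z)=\df(C)-|\bar z|^2 .
\]
Fix $\theta\in(0,\pi/2)$. Let $(U,W)$ be a pair of independent standard Gaussian vectors, conditioned on $U\cos\theta+W\sin\theta\in C$. Given $U=u$, the vector $W$ is standard Gaussian conditioned on
\[
C_u=\{w:\ u\cos\theta+w\sin\theta\in C\}.
\]
This polyhedron has positive measure and the same normals $a_i$. Let $\bar w(u)$ be its Gaussian mean.

The density of $U$ with respect to $\gamma$ is $\gamma(C_u)/p$, which is at most $e^L$. By \eqref{basic} and Jensen's inequality,
\begin{equation}\label{locmean}
\EE|\bar w(U)|^2\le2\,\EE\log\frac1{\gamma(C_U)}\le2\log\EE\frac1{\gamma(C_U)}=2L .
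\end{equation}
We can write $U=Z^C\cos\theta-Z\sin\theta$ and $W=Z^C\sin\theta+Z\cos\theta$, where $Z^C\sim\mu$ and $Z\sim\gamma$ are independent. Hence $d-\EE|W|^2=\Delta\sin^2\theta$, and
\begin{gather}
\EE\df(C_U)=d-\EE|W|^2+\EE|\bar w(U)|^2\le M:=\Delta\sin^2\theta+2L,\label{locdf}\\
\Delta\sin\theta\cos\theta=-\EE\ip UW=-\EE\ip{U}{\bar w(U)}.\label{cross}
\end{gather}

We may assume that $\Delta>0$, since otherwise $\df(C)\le|\bar z|^2\le2L$. Then $2L\le M$. Let $\beta=4\log(2m/L)\ge4\log2$, and let $R$ be the function of Lemma~\ref{lem:max}. By part (a) of that lemma and the bound on the density of $U$,
\[
\EE R(U)\le4\log\EE e^{R(U)/4}\le4\big(L+L/\sqrt2\big)\le3\beta L .
\]
Apply part (b) to the polyhedron $C_U$ and the vector $U$, and take expectations. With \eqref{locmean}--\eqref{cross} and the Cauchy--Schwarz inequality, this gives
\[
\Delta\sin\theta\cos\theta\le\sqrt{2L}\,\sqrt{6\beta L+4\beta M}+\sqrt{8\beta}\,M\le\big(\sqrt7+\sqrt8\big)\sqrt\beta\,M .
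\]
Now choose $\sin\theta=1/(12\sqrt\beta)$. Then $\cos\theta>0.99$, so $\Delta\sin\theta\le6\sqrt\beta\,M$, that is, $\Delta\sin^2\theta\le M/2$. By the definition of $M$, this means $\Delta\sin^2\theta\le2L$, or $\Delta\le288\beta L$. Finally, $\df(C)\le\Delta+2L\le289\beta L$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:df} together give $O(L\log(2m/L))$ knots. We do better by applying Theorem~\ref{thm:main} to the sets $C_u$ along a sequence of small rotations.

\begin{thm}[\textbf{Number of knots for $m$ inequalities}]\label{thm:knots}
We have
\begin{equation}\label{two}
\frac{\df(C)}{4\log(2m+2)}-2\le\kappa^*(C)\le\min\Big\{4\df(C),\ 22\sqrt{L\df(C)}\Big\}.
\end{equation}
If $L\le m$, there is a coupling of the form \eqref{rep} such that
\[
\EE\kappa(Y^C-Y)\le748\,L\sqrt{\log(2m/L)} .
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Theorem~\ref{thm:main} gives the bound $4\df(C)$, which is at most $20\sqrt{L\df(C)}$ if $\df(C)\le25L$. Assume from now on that $\rho=\sqrt{\df(C)/L}>5$.

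Let $\phi$ be a bounded Borel function with $|\phi(z)-\phi(z')|\le\kappa(z-z')$. Let $Z,Z'$ be independent standard Gaussian vectors, and put
\[
Z_\tau=Z\cos\tau+Z'\sin\tau,\qquad F(\tau)=\EE\big[\phi(Z)\mid Z_\tau\in C\big].
\]
Then $F(0)=\int\phi\,d\mu$ and $F(\pi/2)=\int\phi\,d\gamma$. The vectors $Z_\tau$ and $Z_{\tau+\pi/2}$ are independent and standard, and
\[
Z_{\tau\pm\theta}=Z_\tau\cos\theta\pm Z_{\tau+\pi/2}\sin\theta,\qquad Z=Z_\tau\cos\tau-Z_{\tau+\pi/2}\sin\tau .
\]
Given $Z_{\tau\pm\theta}\in C$, the pair $(Z_\tau,\pm Z_{\tau+\pi/2})$ thus has the law of the pair $(U,W)$ of the previous proof. Consequently
\[
F(\tau\pm\theta)=\EE\,\phi(U\cos\tau\mp W\sin\tau).
\]
Fix $U=u$. The two functions $w\mapsto\phi(u\cos\tau\mp w\sin\tau)$ satisfy the same inequality as $\phi$, and by symmetry they have the same integral under $\gamma$. By Theorem~\ref{thm:main} applied to $C_u$, the integral of each under $\gamma(\cdot\mid C_u)$ is within $4\df(C_u)$ of this common value. Inequality \eqref{locdf}, whose proof did not use $L\le m$, now gives
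\[
|F(\tau+\theta)-F(\tau-\theta)|\le8\,\EE\df(C_U)\le8\big(\theta^2\df(C)+2L\big).
\]
Divide $[0,\pi/2]$ into $J=\lceil\rho/2\rceil$ intervals of length $2\theta=\pi/(2J)$. Since $\rho/2\le J\le0.7\rho$,
\[
\Big|\int\phi\,d\mu-\int\phi\,d\gamma\Big|\le\frac{5\df(C)}{J}+16JL\le22\sqrt{L\df(C)} .
\]
The sublevel sets of $\kappa$ are finite unions of subspaces, so Lemma~\ref{lem:dual} applies with $\Gamma=\kappa$. It gives a coupling with $\EE\kappa\le22\sqrt{L\df(C)}$. The last assertion follows from Theorem~\ref{thm:df}, since $22\sqrt{1156}=748$.

\emph{Lower bound.} Let $(Z,Z^C)$ be any coupling, and put $\kappa=\kappa(Z^C-Z)$. Define $R$ as in Lemma~\ref{lem:max} for the $m+1$ vectors $a_1,\ldots,a_m,\bar z$, with $\beta=4\log(2m+2)$. Part (a) and Jensen's inequality give $\EE R(Z)\le2\sqrt2\le\beta$. The vector $v=Z^C-Z-\bar z$ lies in the span of a set $S$ of $\kappa+1$ of these vectors. Hence
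\[
|Z|^2-|Z^C-\bar z|^2=-2\ip{P_SZ}{v}-|v|^2\le|P_SZ|^2\le R(Z)+\beta(\kappa+1).
\]
Taking expectations, we obtain $\df(C)\le\beta(\EE\kappa+2)$.
\end{proof}

\paragraph{Comments}
Up to normalization, $p\Delta$ is the total convex influence of $C$. It is $O(\log m)$ when $0\in C$ and $m\ge3$, by \cite[Proposition~69]{DNS}. This gives $\Delta=O(e^L\log m)$, whereas Theorem~\ref{thm:df} is linear in $L$ up to the logarithm. It can be viewed as a Gaussian counterpart of the satisfiability coding lemma \cite{PPZ}.

By \eqref{two}, the degrees of freedom determine the optimal number of knots of every polyhedron, up to a logarithmic factor and an additive constant. For the piecewise linear model of \cite{BGM} with $N+1$ nodes, the usual shape constraints have $m=O(N)$, so the size of the grid enters \eqref{intro2} only through $L$ and $\sqrt{\log N}$.

Theorem~\ref{thm:knots} also covers probit classification. Observing the signs of $Y(u_j)+\varepsilon_j$, $j\le m$, with independent Gaussian errors, imposes $m$ linear inequalities on the Gaussian pair $(Y,\varepsilon)$. Then $p$ is the marginal likelihood. An exact posterior path is a prior path plus a combination of the $K(\cdot,u_j)$ whose mean number of terms satisfies \eqref{intro2}.

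\subsection{Technical lemmas}\label{sec:lem}

The first lemma uses the maximal volume principle of rank-revealing factorizations (see \cite{GE}). For a family of vectors and a finite set $S$ of indices, $V_S$ denotes their span and $P_S$ the orthogonal projection onto $V_S$.

\begin{lem}\label{lem:pivot}
Let $\Sigma$ be a self-adjoint operator on a Hilbert space, with $0\preceq\Sigma\preceq\Id$ and $\tr(\Id-\Sigma)\le D<\infty$. Let $(v_t)_{t\in T}$ be a continuous family of vectors, indexed by a compact metric space, such that $\ip{\Sigma v_t}{v_t}\le1$. Then there is $S\subset T$ such that the $v_t$, $t\in S$, are linearly independent, $|S|\le2D$, and $\dist(v_t,V_S)\le2$ for all $t\in T$.
\end{lem}

\begin{proof}
Let $\mathrm{vol}(S)$ be the volume of the parallelepiped spanned by $(v_t)_{t\in S}$, with $\mathrm{vol}(\varnothing)=1$. By compactness, some $S$ maximizes $2^{-|S|}\mathrm{vol}(S)$ among the sets with $|S|\le\lfloor2D\rfloor+1$. The maximum is at least $1$, so the corresponding vectors are independent.

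Comparison with $S\setminus\{t\}$ gives $\dist(v_t,V_{S\setminus\{t\}})\ge2$ for $t\in S$. The dual basis $(v_t^*)_{t\in S}$ of $V_S$ therefore satisfies $\|v_t^*\|\le1/2$, and
\[
\tr(P_S\Sigma P_S)=\sum_{t\in S}\ip{\Sigma v_t}{v_t^*}\le\sum_{t\in S}\ip{\Sigma v_t}{v_t}^{1/2}\|v_t^*\|\le|S|/2 .
\]
It follows that $D\ge\tr(P_S(\Id-\Sigma)P_S)\ge|S|/2$. In particular, $S\cup\{t\}$ is admissible for every $t$, and comparison with it gives $\dist(v_t,V_S)\le2$.
\end{proof}

\begin{lem}\label{lem:dual}
Let $\gamma,\mu$ be Borel probability measures on a separable Banach space $E$. Let $\Gamma:E\to[0,\infty]$ be lower semicontinuous, even and subadditive, with $\Gamma(0)=0$. Assume that $\int\phi\,d\mu-\int\phi\,d\gamma\le B$ for every bounded Borel $\phi$ such that $|\phi(f)-\phi(f')|\le\Gamma(f-f')$. Then there is a pair $(Y,Y')$ with marginals $\gamma$ and $\mu$ and with $\EE\Gamma(Y'-Y)\le B$.
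\end{lem}

\begin{proof}
We use Kantorovich duality for lower semicontinuous costs on Polish spaces \cite[Theorem~1.3]{Villani}. It states that the infimum of $\EE\Gamma(Y'-Y)$ is attained and equals the supremum of $\int\psi_1d\mu-\int\psi_2d\gamma$ over bounded continuous functions with $\psi_1(f)-\psi_2(f')\le\Gamma(f-f')$. For such functions, put
\[
\phi(f)=\inf_{u\in E}\{\psi_2(f-u)+\Gamma(u)\}.
\]
Then $\psi_1\le\phi\le\psi_2$, and $\phi$ is upper semicontinuous, hence Borel. Since $\Gamma$ is even and subadditive, $|\phi(f)-\phi(f')|\le\Gamma(f-f')$. Thus $\int\psi_1d\mu-\int\psi_2d\gamma\le\int\phi\,d\mu-\int\phi\,d\gamma\le B$.
\end{proof}

Part (a) of the last lemma is a standard estimate in Gaussian model selection (see \cite{BM}).

\begin{lem}\label{lem:max}
Given $a_1,\ldots,a_m\in\R^d$ and $\beta>0$, put
\[
R(u)=\max_{S\subset\{1,\ldots,m\}}\big\{|P_Su|^2-\beta|S|\big\}\ge0 .
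\]
\begin{itemize}
\item[(a)] We have $\log\int e^{R/4}d\gamma\le\sqrt2\,m\,e^{-\beta/4}$.
\item[(b)] For every polyhedron $C$ of the form \eqref{poly} with these normals, and every $u\in\R^d$,
\[
-\ip{u}{\bar z}\le|\bar z|\sqrt{2R(u)+4\beta\df(C)}+\sqrt{8\beta}\,\df(C).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $\EE e^{|P_SZ|^2/4}\le2^{|S|/2}$. Summing over $S$ gives $\int e^{R/4}d\gamma\le(1+\sqrt2e^{-\beta/4})^m$.

(b) By \eqref{basic} and Lemma~\ref{lem:pivot}, there is $S_0$ with $|S_0|\le2\df(C)$ and $\dist(a_i,V_{S_0})\le2s_i$ for all $i$. Let $S$ maximize $|P_Su|^2-2\beta|S|$ among the sets that contain $S_0$. This maximum is at least $-2\beta|S_0|$, so
\[
|P_Su|^2=2\big(|P_Su|^2-\beta|S|\big)-\big(|P_Su|^2-2\beta|S|\big)\le2R(u)+4\beta\df(C).
\]
Put $a_i'=a_i-P_Sa_i$, so that $|a_i'|\le2s_i$. If $a_i'\ne0$, adding $i$ to $S$ increases $|P_Su|^2$ by $\ip{u}{a_i'}^2/|a_i'|^2$, which is at most $2\beta$ by maximality. Hence $|\ip{u}{a_i'}|\le\sqrt{8\beta}\,s_i$ for all $i$. Both identities in \eqref{kkt} now give
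\[
-\ip{u}{\bar z}=-\ip{P_Su}{\bar z}+\sum_i\lambda_i\ip{u}{a_i'}\le|\bar z|\,|P_Su|+\sqrt{8\beta}\,\df(C).\qedhere
\]
\end{proof}

\section{Illustration}\label{sec:ill}

\paragraph{A bounded Brownian path.}
Let $Y$ be Brownian motion on $[0,1]$, so that $K(x,x')=\min(x,x')$ and the splines are continuous and piecewise linear. Take the datum $Y(1)=0$ and the constraint $|f|\le\varepsilon$, with $\varepsilon\le1/4$. Then $h_{opt}=0$, and $q$ is the probability that a Brownian bridge stays in $[-\varepsilon/2,\varepsilon/2]$. Kolmogorov's series gives $q\ge\exp(-\pi^2/(2\varepsilon^2))$. By Theorem~\ref{thm:main}, a Brownian bridge conditioned to stay in $[-\varepsilon,\varepsilon]$ is exactly a Brownian motion plus a polygonal line, with at most $4\pi^2\varepsilon^{-2}$ interior vertices on average.

This order is optimal. Consider $\lfloor1/(16\varepsilon^2)\rfloor$ intervals $[x,x']$ of length $16\varepsilon^2$ with disjoint interiors. If one of them has no interior knot, then $Y^C-Y$ is affine on it, and
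\[
\Big|Y\Big(\frac{x+x'}2\Big)-\frac{Y(x)+Y(x')}2\Big|\le2\varepsilon .
\]
The variable on the left is the absolute value of a centered Gaussian of variance $4\varepsilon^2$, so the inequality fails with probability greater than $0.3$. Therefore
\[
0.3\,\big\lfloor1/(16\varepsilon^2)\big\rfloor\le\kappa^*(C)\le4\pi^2\varepsilon^{-2},
\]
and both inequalities of Theorem~\ref{thm:main} are sharp up to constants.

For the same process and datum, impose instead $f\ge\psi$, where $\psi$ is smooth, strictly concave, negative at $0$ and $1$, and positive somewhere. Then $h_{opt}$ coincides with $\psi$ on an interval, so it is not a spline with finitely many knots. The correction $Y^C-Y$ of Theorem~\ref{thm:main} still is one.

\paragraph{Independent constraints.}
Let $\Phi$ be the standard normal distribution function. Take $C=(-\infty,b]^m$ in $\R^m$, with $\Phi(b)=e^{-L/m}$ and $0<L\le m$. Every coordinate that exceeds $b$ must be changed, and it is enough to redraw these coordinates. Hence
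\[
\kappa^*(C)=m(1-e^{-L/m})\ge L/2 .
\]
So \eqref{intro2} is optimal up to a constant multiple of $\sqrt{\log(2m/L)}$.

Moreover, $\df(C)=m\lambda(b+\lambda)$ with $\lambda=\Phi'(b)/\Phi(b)$. The ratio of $\df(C)$ to $L\log(2m/L)$ is a positive continuous function of $L/m\in(0,1]$, which tends to $2$ as $L/m\to0$. Theorem~\ref{thm:df} is therefore sharp, up to its constant, for every $m$ and every $L\in(0,m]$.

\section{Conclusion}

The correspondence between splines and Gaussian conditioning holds under linear inequality constraints for the whole posterior distribution. An exact posterior path is a prior path plus a spline, and the mean number of additional knots is at most $4\df(C)$. The same quantity $\df(C)$ bounds the squared distance between the posterior mean and the optimal constrained interpolant. It is controlled without discretization by \eqref{dfq}, and sharply for $m$ inequalities by Theorem~\ref{thm:df}.

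Two questions remain. Our couplings come from duality, and we have not given an algorithm that computes them. We also do not know whether the factor $\sqrt{\log(2m/L)}$ in \eqref{intro2} can be removed, that is, whether $\kappa^*(C)$ is always at most a constant times $\log(1/p)$.

\end{document}
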